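# A Sharp Threshold for the Value of Predictions under Smooth Nonconvex Switching Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study smoothed online optimization with $\mu$-strongly convex stage costs and a lookahead window of length $W$. Senapati, Shenai and Rajawat showed that the dynamic regret of their algorithm RHAPD decays exponentially in $W$ when the switching cost $g(x,y)$ is smooth, quadratically bounded and jointly convex. We determine how far the convexity assumption can be relaxed.

Let $g$ be twice continuously differentiable and quadratically bounded on a convex body, with a mixed Hessian that is nonzero on a dense set. We identify a threshold $\mu^\star(g)$ that vanishes exactly when $g$ is jointly convex. For $\mu<\mu^\star$, the minimax regret is $\Theta(P/W)$ for every feasible path length $P$ above a constant multiple of $W$. The lower bound holds for randomized algorithms and smooth stage costs. For $\mu>\mu^\star$, a variant of RHAPD retains exponential decay. At $\mu=\mu^\star$, the regret is $\mathcal O(P/W^2)$, which is tight for some $g$. Within this class, joint convexity is therefore necessary and sufficient for exponential decay at every $\mu>0$. For any given $\mu$, exponential decay fails even for some Bregman divergence arbitrarily close in ratio to the quadratic cost.

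## 1 Introduction

In many control and resource allocation tasks, an agent pays both for being in a poor state and for changing its state. Smoothed online convex optimization (SOCO) models these tasks through the objective $\sum_t f_t(x_t)+g(x_t,x_{t-1})$. The stage costs $f_t$ arrive sequentially, while the switching cost $g$ is chosen by the designer. Quadratic switching costs are the most studied, but Bregman divergences are also standard [6].

When the next $W$ stage costs can be predicted, a basic question is how quickly the regret falls as $W$ grows. For strongly convex, smooth stage costs and quadratic $g$, the decay is exponential [2]. Senapati, Shenai and Rajawat [1] proved exponential decay for Receding Horizon Alternating Proximal Descent (RHAPD), allowing non-smooth stage costs and any smooth, quadratically bounded, jointly convex $g$.

Joint convexity is restrictive, since many Bregman divergences lack it. It also looks removable. The sufficient decrease property and the subgradient bound in [1] never use it, and the alternating framework behind RHAPD was designed for objectives that are convex only in each block separately [8]. We show that it cannot be removed, whatever algorithm is used, and we find the exact amount of strong convexity that compensates for its absence.

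| Result | $f_t$ | $g$ | Regret |
|---|---|---|---|
| RHAG [2] | smooth, strongly convex | quadratic | $\mathcal O(c_1^WP)$ |
| RHAPD [1] | strongly convex | smooth, jointly convex | $\mathcal O(c_2^WP)$ |
| Theorem 1 (all algorithms) | smooth, $\mu<\mu^\star$ | A2, A3 | $\Omega(P/W)$ |
| Theorem 2 | any $\mu>0$ | A2 | $\mathcal O(P/W)$ |
| Theorem 3(b) | $\mu=\mu^\star$ | A2 | $\mathcal O(P/W^2)$ |
| Theorem 3(a) | $\mu>\mu^\star$ | A2 | $\mathcal O(c_3^WP)$ |

*Table 1: Regret for path length $P$, with $c_i\in(0,1)$. Assumptions A2 and A3 are stated in Section 3. The lower bound requires $P$ to be at least a constant multiple of $W$.*

### 1.1 Contributions

The main contribution is a lower bound that applies to every switching cost satisfying A2 and A3. We show that any negative curvature left uncompensated by the stage costs, however small, can be turned into two equally cheap trajectories separated by a barrier. The learner must pick one before it can see which will be needed, and it therefore loses a constant amount every $\mathcal O(W)$ steps.

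We complement this with upper bounds showing that both the rate $1/W$ and the location of the threshold are exact. Away from $\mu^\star$, no intermediate behavior occurs: the worst-case regret per unit path length decays either exponentially or as $1/W$. We also compute $\mu^\star$ for even translation-invariant costs, and show by example that A3 cannot be omitted.

## 2 Related Work

### 2.1 Exponential Decay with Predictions

Li, Qu and Li [2] proved exponentially decaying upper and lower bounds for quadratic switching costs. Li, Chen and Li [3] extended this analysis to linear systems. Smooth, jointly convex switching costs are treated in [1], and through perturbation bounds in [4]. For nonconvex problems, Shin, Anitescu and Zavala [7] prove local exponential decay of sensitivity under uniform second-order and regularity conditions. These works give sufficient conditions for exponential decay. We are not aware of an earlier necessary condition on a general $g$.

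### 2.2 Nonconvex and Bregman Switching Costs

Goel et al. [6] give a constant competitive ratio for Bregman switching costs without predictions. The work closest to ours is that of Lin, Goel and Wierman [5]. Under a growth condition and an approximate triangle inequality, their Synchronized Fixed Horizon Control (SFHC) is $(1+\mathcal O(1/W))$-competitive for nonconvex costs when randomized. Its deterministic version is shown to be $(C+\mathcal O(1/W))$-competitive with $C>1$. Their impossibility result concerns convex body chasing, where the stage costs are flat. Our lower bound holds for smooth, strongly convex stage costs.

### 2.3 Borrowed Techniques

Theorem 2 uses the synchronization points of SFHC, which we select adaptively. Theorem 3(a) follows the proof scheme of [1], and Theorem 3(b) uses Tseng's accelerated method [9]. The picture of competing ground states separated by a wall comes from Frenkel–Kontorova chains [10]. The rescaling in Lemma 1 is the usual ground-state transformation of a Jacobi matrix.

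**Notation:** Norms are Euclidean, and bold letters collect vectors over time. We write $\nabla_1g,\nabla_2g$ for the partial gradients of $g$, and $\nabla_{11}g,\nabla_{12}g,\nabla_{22}g$ for the blocks of its Hessian. The quadratic form of $\nabla^2g(x,y)$ at the stacked vector $(u,v)$ is $\nabla^2g(x,y)[u,v]$.

## 3 Problem Formulation

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, with nonempty interior and diameter $D$. Given $x_0\in\mathcal X$, we consider
$$
\min_{\boldsymbol x\in\mathcal X^N}\ J(\boldsymbol x):=\sum_{t=1}^N f_t(x_t)+g(x_t,x_{t-1}).
$$
The learner knows $\mathcal X,g,\mu,N$, and chooses $x_t$ after seeing $f_1,\dots,f_{t+W-1}$. Its dynamic regret is $\mathrm{Reg}=J(\boldsymbol x)-J(\boldsymbol x^\star)$, where $\boldsymbol x^\star$ is a global minimizer.

Put $\theta_t=\arg\min_{\mathcal X}f_t$ and $\theta_0=x_0$. The path length and squared path length are
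$$
\mathcal P_N=\sum_{t=1}^N\|\theta_t-\theta_{t-1}\|\le DN,\qquad
\mathcal S_N=\sum_{t=1}^N\|\theta_t-\theta_{t-1}\|^2\le D\,\mathcal P_N .
$$

The first two assumptions are used throughout.

**A1.** Each $f_t:\mathbb R^d\to\mathbb R_+$ is convex, and $\mu$-strongly convex over $\mathcal X$, with $\mu>0$.

**A2.** The function $g$ is $C^2$ on a neighborhood of $\mathcal X\times\mathcal X$. There are $l_g,\gamma>0$ such that, on $\mathcal X\times\mathcal X$,
$$
\|\nabla^2g\|\le l_g,\qquad 0\le g(x,y)\le\tfrac\gamma2\|x-y\|^2 .
$$

A2 is the switching cost assumption of [1], with convexity deleted and smoothness strengthened to $C^2$. The lower bound also requires that consecutive actions interact.

**A3.** The matrix $\nabla_{12}g(x,y)$ is nonzero on a dense subset of $\mathcal X\times\mathcal X$.

Every real-analytic $g\not\equiv0$ that satisfies A2 also satisfies A3. Otherwise $\nabla_{12}g\equiv0$, so $g(x,y)=a(x)-a(y)$ for some function $a$, and $g\ge0$ forces $g\equiv0$.

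Let $\mathcal R_W(N,P)$ be the minimax expected regret. The infimum is over randomized algorithms. The supremum is over $x_0$ and cost sequences, fixed in advance, that satisfy A1 and $\mathcal P_N\le P$.

To define the threshold, take $n\ge1$, points $z_0,\dots,z_{n+1}\in\mathcal X$, and vectors $v_0,\dots,v_{n+1}$ with $v_0=v_{n+1}=0$. Put
$$
B(\boldsymbol z,\boldsymbol v)=\sum_{t=1}^{n+1}\nabla^2g(z_t,z_{t-1})[v_t,v_{t-1}],\qquad
\mu^\star=\max\Big\{0,\ \sup_{n,\ \boldsymbol z,\ \|\boldsymbol v\|=1}-B(\boldsymbol z,\boldsymbol v)\Big\}. \tag{1}
$$
Thus $\mu^\star$ measures the most negative curvature of the total switching cost between fixed endpoints. The next result is proved in Appendix A.

**Proposition 1 (Size of the threshold).** Assume A2, and let $\kappa=\max\{0,-\min_{\mathcal X\times\mathcal X}\lambda_{\min}(\nabla^2g)\}$. Then
$$
\frac{\kappa^2}{4\gamma+2\kappa}\le\mu^\star\le2\kappa .
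$$
In particular, $\mu^\star=0$ if and only if $g$ is jointly convex on $\mathcal X\times\mathcal X$. If $g(x,y)=h(x-y)$ with $h$ even, then
$$
\mu^\star=4\max\Big\{0,-\min_{\mathcal X-\mathcal X}\lambda_{\min}(\nabla^2h)\Big\}. \tag{2}
$$

## 4 Lower Bound Below the Threshold

This section assumes A2, A3 and $0<\mu<\mu^\star$. We first construct the hard stage costs and then bound the regret of an arbitrary algorithm.

### 4.1 Construction of the Stage Costs

Fix $\mu'\in(\mu,\mu^\star)$. For sequences $z_t\in\mathcal X$ and $v_t\in\mathbb R^d$, define
$$
\begin{aligned}
c_t&=-\langle v_t,\nabla_{12}g(z_t,z_{t-1})v_{t-1}\rangle,\\
A_t&=\mu'\|v_t\|^2+\big\langle v_t,\big(\nabla_{11}g(z_t,z_{t-1})+\nabla_{22}g(z_{t+1},z_t)\big)v_t\big\rangle,\\
m_t&=c_t+c_{t+1}-A_t .
\end{aligned}
$$
The construction has three steps.

**i) Spreading the negative curvature over all stages.** Definition (1) supplies negative curvature on a finite interval. Appendix B converts it into negative curvature at every stage, with every pair of neighbors coupled.

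**Lemma 1 (Periodic trajectory).** There are periodic sequences $z_t\in\operatorname{int}\mathcal X$ and $v_t\ne0$, $t\in\mathbb Z$, with $c_t>0$ and $m_t>0$ for all $t$.

**ii) Passing to a scalar model.** Fix these sequences. For $\xi,\xi'\in[-1,1]$, let
$$
q_t(\xi,\xi')=\frac{c_t}2(\xi-\xi')^2+\frac{m_t}4(1-\xi^2)+\frac{m_{t-1}}4(1-\xi'^2).
$$
This function vanishes only at the two wells $\pm(1,1)$. The distance to the wells is
$$
\Delta(\xi,\xi')=\min_{s=\pm1}\big(|\xi-s|+|\xi'-s|\big)\le2 .
$$
Set $\nu=\min_t\min\{c_t/2,m_t/4\}$ and $\bar\nu=\max_tc_t+\frac12\max_tm_t$, so that $\bar\nu\ge2\nu>0$. Then
$$
\nu\Delta\le2\nu(1-\xi\xi')\le q_t\le\bar\nu\Delta . \tag{3}
$$

For the first inequality, if $\xi\xi'\ge0$ then $\Delta=2-|\xi|-|\xi'|\le2(1-\xi\xi')$, and otherwise $\Delta\le2$ suffices. The second follows by replacing all three coefficients of $q_t$ with $\nu$. The third uses $(\xi-\xi')^2\le2\Delta$ and $1-\xi^2\le2|\xi-s|$.

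**iii) Realizing the model with convex stage costs.** Write $U(\boldsymbol\xi)=\sum_{t=1}^Tq_t(\xi_t,\xi_{t-1})$ with $\xi_0=0$. Let $\mathcal I$ consist of the four sets $[-1,1]$, $\{0\}$, $\{1\}$ and $\{-1\}$. Appendix C proves the following.

**Lemma 2 (Realization).** For every $\varepsilon\in(0,\nu/2)$ there are $\delta,L>0$, functions $f_{t,I}$, and maps $\xi_{t,I}:\mathcal X\to I$, indexed by $I\in\mathcal I$ and periodic in $t$, with the following properties. Each $f_{t,I}$ is $\mu$-strongly convex and $L$-smooth on $\mathbb R^d$. Moreover, take $x_0=z_0$ and any $I_1,\dots,I_T\in\mathcal I$ with $I_T=\{0\}$. Then the total cost $J_T$ of the $T$ stages $f_t=f_{t,I_t}$ satisfies
$$
J_T(\boldsymbol x)\ge C_T+\delta^2(1-2\varepsilon/\nu)\,U(\boldsymbol\xi)\quad\text{for all }\boldsymbol x\in\mathcal X^T,\ \text{with }\xi_t=\xi_{t,I_t}(x_t), \tag{4}
$$
$$
J_T(\boldsymbol y)\le C_T+\delta^2(1+\varepsilon/\nu)\,U(\boldsymbol\xi)\quad\text{for all }\xi_t\in I_t,\ \text{with }y_t=z_t+\delta\xi_tv_t\in\mathcal X. \tag{5}
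$$
The constant $C_T$ does not depend on the sets $I_t$.

The errors in (4) and (5) are multiplicative. This is essential, because an additive error at each stage would swamp the barrier between the wells once $W$ is large.

### 4.2 Regret Bound for Arbitrary Algorithms

Let $n_0=\lceil3(\bar\nu/\nu)^2\rceil$ and $M\ge n_0+2$. A *block* is a run of $M$ stages, renumbered $1,\dots,M$, with $\xi_0=\xi_M=0$ and $\xi_{M-1}=\sigma\in\{\pm1\}$. Let $V$ be the least value of $U$ on the block.

Since each $q_t$ is even, $V$ does not depend on $\sigma$. The path $0,\sigma,\dots,\sigma,0$ shows that $V\le2\bar\nu$.

**Lemma 3 (Cost of committing early).** For every $\xi_1,\dots,\xi_{n_0}\in[-1,1]$ there is a sign $\sigma$ such that every completion of the block has $U\ge V+\nu$.

*Proof.* Suppose first that $1-|\xi_i|>\nu/\bar\nu$ for all $i\le n_0$. Then (3) gives $U\ge n_0\nu^2/\bar\nu\ge3\bar\nu\ge V+\nu$ for either sign.

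Otherwise, choose $i\le n_0$ with $1-|\xi_i|\le\nu/\bar\nu$, and let $s$ be the sign of $\xi_i$. Let $U_i$ be the cost of the first $i$ stages, and put $Q=q_M(0,1)=q_M(0,-1)$. Consider the path that follows $\boldsymbol\xi$ through stage $i$ and then stays at $s$ through stage $M-1$. By (3), it shows that
$$
V\le U_i+\nu+Q .
$$
Now take $\sigma=-s$. Any completion has a stage $j$ with $i<j\le M-1$ and $\xi_j\xi_{j-1}\le0$. By (3), this stage costs at least $2\nu$. Hence $U\ge U_i+2\nu+Q\ge V+\nu$. ∎

**Theorem 1 (Regret below the threshold).** Assume A2, A3 and $0<\mu<\mu^\star$. There are positive constants $c,n_1,L,G$, depending only on $(g,\mathcal X,\mu)$, such that the following holds for all $W\ge1$, $N$ and $P$ with
$$
n_1DW\le P\le DN .
$$
Every randomized online algorithm has
$$
\mathbb E\,\mathrm{Reg}\ge c\,\frac PW
$$
on some instance with $\mathcal P_N\le P$ whose stage costs are nonnegative, $\mu$-strongly convex, $L$-smooth, and $G$-Lipschitz over $\mathcal X$.

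*Proof.* Apply Lemma 2 with $\varepsilon=\nu^2/(28\bar\nu)$, and set
$$
n_1=n_0+3,\qquad M=W+n_0+1,\qquad K=\Big\lfloor\frac{P/D-1}M\Big\rfloor,\qquad T=KM .
$$
The assumptions on $P$ give $K\ge P/(4DM)\ge P/(4n_1DW)$ and $T<N$.

Take $x_0=z_0$ and independent uniform signs $\sigma_1,\dots,\sigma_K$. For $t\le T$, use $f_t=f_{t,I_t}$, where
$$
I_{jM-1}=\{\sigma_j\},\qquad I_{jM}=\{0\}\qquad(1\le j\le K),
$$
and all other $I_t$ equal $[-1,1]$. For $t>T$, use $f_t(x)=\frac\mu2\|x-z_T\|^2$.

The path length is at most $(T+1)D\le P$. By periodicity, all these costs belong to one finite family that does not depend on $W$, $N$ or $P$. They therefore share a Lipschitz constant $G$ over $\mathcal X$. Adding constants makes them nonnegative without changing the regret, so we ignore those constants.

Let $V_j$ be the optimal model cost of block $j$. The comparator in (5) ends at $z_T$, where it can remain at no further cost. Hence
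$$
J(\boldsymbol x^\star)\le C_T+\delta^2(1+\varepsilon/\nu)\sum_jV_j .
$$

At stage $n_0$ of block $j$, the learner sees only as far as stage $n_0+W-1=M-2$ of that block. Its first $n_0$ coordinates $\xi_t$ in the block are therefore independent of $\sigma_j$. By Lemma 3, its expected model cost on the block is at least $V_j+\nu/2$. Its costs after stage $T$ are nonnegative, so (4) yields
$$
\begin{aligned}
\mathbb E\,\mathrm{Reg}
&\ge\delta^2\sum_{j=1}^K\Big[(1-2\varepsilon/\nu)(V_j+\nu/2)-(1+\varepsilon/\nu)V_j\Big]\\
&\ge\delta^2K\Big(\frac\nu2-\frac{7\varepsilon\bar\nu}\nu\Big)=\frac{\delta^2\nu K}4 .
\end{aligned}
$$
Some fixed choice of signs attains at least this average. The claim follows with $c=\delta^2\nu/(16n_1D)$. ∎

## 5 Matching Upper Bounds

The algorithms in this section are deterministic. They need neither A3 nor smoothness of the stage costs. They may solve nonconvex problems exactly, so the results concern the value of information and not computation time.

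### 5.1 Synchronized Control for Arbitrary $\mu$

Put $\pi_t=\|\theta_t-\theta_{t-1}\|^2$ and $e_t=\|x_t^\star-\theta_t\|^2$, both taken to be zero outside $1\le t\le N$. Let
$$
\varrho=\frac{4\gamma}{4\gamma+\mu},\qquad E_t=\sum_s\varrho^{|s-t|}\pi_s .
$$
Appendix D shows that the offline optimum stays near $\theta_t$ wherever the stage minimizers move slowly.

**Lemma 4 (Localization).** Under A1 and A2,
$$
\sum_te_t\le\frac\gamma\mu\mathcal S_N,\qquad \sum_s\varrho^{|s-t|}e_s\le\frac{E_t}{1-\varrho}\quad\text{for all }t .
$$

For $W\ge3$, let $m=\lfloor W/3\rfloor$. For $1\le j\le\lfloor N/m\rfloor$, choose an anchor time $t_j\in\{(j-1)m+1,\dots,jm\}$ that minimizes
$$
\sum_{s\le(j+1)m}\varrho^{|s-t|}\pi_s
$$
over $t$ in that range. Play a trajectory that minimizes $J$ subject to $x_{t_j}=\theta_{t_j}$ for all $j$.

This is an online algorithm. The anchors split the problem into independent pieces. At time $t_{j-1}+1$, with $t_0=0$, the learner sees beyond stage $(j+1)m$, so it knows $t_j$ and can solve the next piece. The final piece is likewise visible when it begins. For $W\le2$, play $x_t=\theta_t$.

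**Theorem 2 (Regret for every $\mu$).** Under A1 and A2, this algorithm satisfies
$$
\mathrm{Reg}\le\frac{30\gamma}{\varrho(1-\varrho)^3}\cdot\frac{\mathcal S_N}W .
$$

*Proof.* For $W\le2$, the regret is at most $\gamma\mathcal S_N/2$. For $W\ge3$, compare with $\boldsymbol x^\star$ altered to equal $\theta_t$ at the anchors. The alteration does not increase any stage cost. By A2 and Lemma 4, the two switching costs adjacent to an anchor $t$ total at most
$$
\gamma(\pi_t+\pi_{t+1}+e_{t-1}+e_{t+1})\le\frac{2\gamma}{\varrho(1-\varrho)}E_t .
$$
The choice of $t_j$ gives
$$
E_{t_j}\le\frac1m\sum_{t=(j-1)m+1}^{jm}E_t+\sum_{s>(j+1)m}\varrho^{s-jm}\pi_s .
$$
Summing over $j$ and using $m\varrho^m\le1/(1-\varrho)$, we obtain
$$
\sum_jE_{t_j}\le\frac{2\mathcal S_N}{m(1-\varrho)}+\frac{\varrho^m\mathcal S_N}{1-\varrho}\le\frac{3\mathcal S_N}{m(1-\varrho)^2}.
$$
The result follows since $m\ge W/5$. ∎

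### 5.2 Proximal Algorithms At and Above the Threshold

Definition (1) fixes both endpoints, so we also fix the last action. Choose a global minimizer $\boldsymbol x^\star$ by any deterministic rule, and set $x_N^{(k)}=x_N^\star$ and $x_0^{(k)}=x_0$ for all $k$. For $1\le t<N$, initialize $x_t^{(0)}=\theta_t$ and apply the RHAPD update of [1] with $\tau=1/(2l_g)$:
$$
x_t^{(k)}=\operatorname{prox}_{\tau f_t+\mathbb 1_{\mathcal X}}\Big(x_t^{(k-1)}-\tau\nabla_1g(x_t^{(k-1)},x_{t-1}^{(k)})-\tau\nabla_2g(x_{t+1}^{(k-1)},x_t^{(k-1)})\Big). \tag{6}
$$
Here $\mathbb 1_{\mathcal X}$ is the convex indicator of $\mathcal X$.

Each $x_t^{(0)}$, including $x_N^\star$, depends only on $f_1,\dots,f_t$. By induction, $x_t^{(k)}$ depends only on $f_1,\dots,f_{t+k}$. The learner can therefore play $x_t^{(W-1)}$ at time $t$. The only nonconvex problem it solves is the one for $x_N^\star$.

**Theorem 3 (Regret at and above the threshold).** Assume A1 and A2.

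(a) If $\mu>\mu^\star$, algorithm (6) satisfies
$$
\mathrm{Reg}\le\gamma\Big(1+\frac\gamma\mu\Big)\Big(1+\frac{2(\mu-\mu^\star)}{25\,l_g}\Big)^{-(W-1)}\mathcal S_N .
$$

(b) If $\mu\ge\mu^\star$ and $W\ge2$, an accelerated online algorithm satisfies
$$
\mathrm{Reg}\le\frac{2\gamma(2l_g+\mu)}\mu\cdot\frac{\mathcal S_N}{W^2}.
$$

The proof is in Appendix E. Combining the three theorems with Proposition 1 and $\mathcal S_N\le D\mathcal P_N$ gives the characterization.

**Corollary 1 (Necessity of joint convexity).** Assume A2 and A3. If $0<\mu<\mu^\star$, then $\mathcal R_W(N,P)=\Theta(P/W)$ for $n_1DW\le P\le DN$, with constants depending only on $(g,\mathcal X,\mu)$. Moreover, the following are equivalent:

1. $g$ is jointly convex on $\mathcal X\times\mathcal X$.
2. For every $\mu>0$, $\sup_{N,P}\mathcal R_W(N,P)/P$ decays exponentially in $W$.
3. For every $\mu>0$, $\sup_{N,P}\mathcal R_W(N,P)/P=o(1/W)$.

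**Remark 1.** The hard instances satisfy the Lipschitz and strong convexity assumptions of [1], and are also smooth. Consequently, for every nonconvex $g$ satisfying A2 and A3, the exponential bound of [1, Theorem 1] fails for some fixed $\mu$ and $G$. No change of algorithm, constant or decay rate restores it.

## 6 Examples

**E1. Cauchy switching cost.** Let $g(x,y)=h(x-y)$ with $h(z)=\frac\gamma2\log(1+z^2)$, on an interval of length at least $\sqrt3$. The minimum of $h''$ is $-\gamma/8$, so (2) gives $\mu^\star=\gamma/2$. The regret decays exponentially for $\mu>\gamma/2$ and as $1/W$ for $\mu<\gamma/2$.

**E2. Bregman divergences.** Let $\Phi\in C^3$ with $\nabla^2\Phi\succ0$, and let
$$
g(x,y)=\Phi(x)-\Phi(y)-\langle\nabla\Phi(y),x-y\rangle .
$$
Then A2 holds, and A3 holds because $\nabla_{12}g=-\nabla^2\Phi(y)$. In one dimension, writing $\chi=1/\Phi''$, we have $\nabla_{11}g>0$ and
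$$
\det\nabla^2g(x,y)=\Phi''(x)\Phi''(y)^2\big[\chi(y)+\chi'(y)(x-y)-\chi(x)\big].
$$
Thus $g$ is jointly convex exactly when $1/\Phi''$ is concave, a criterion due to Bauschke and Borwein [11].

On any compact interval in $(0,\infty)$, the Kullback–Leibler cost ($\Phi=x\log x$) therefore gives exponential decay for every $\mu$. The Itakura–Saito cost ($\Phi=-\log x$) gives only $1/W$ for small $\mu$. So does $\Phi=e^x$ on $[0,1]$, although this $g$ is convex in each argument separately.

**E3. An almost quadratic cost.** On $[0,1]$, take the Bregman divergence with $\Phi''(x)=1+\frac\epsilon2(1+\sin\omega x)$. It satisfies
$$
\tfrac12(x-y)^2\le g(x,y)\le\tfrac{1+\epsilon}2(x-y)^2 .
$$
Taking $n=1$, $\boldsymbol z=(0,0,1)$ and $v_1=1$ in (1) gives
$$
\mu^\star\ge\Phi'''(0)-2\Phi''(0)=\epsilon\omega/2-2-\epsilon .
$$
For any $\mu$ and $\epsilon>0$, a large enough $\omega$ thus rules out exponential decay.

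**E4. The critical point.** Let $\mathcal X=[0,1]$ and $g(x,y)=h(x-y)$, where $h$ is even and $h(0)=0$. Let $h''$ equal $1$ on $[0,\frac13]$, equal $-1$ on $[\frac23,1]$, and be linear in between. Then A2 and A3 hold, and $\mu^\star=4$. Appendix F shows that, at $\mu=4$,
$$
\mathcal R_W(N,P)=\Omega(P/W^2)\qquad\text{for }4W\le P\le N .
$$
Hence Theorem 3(b) cannot be improved in general.

**E5. A3 cannot be omitted.** On $[0,1]$, let $g(x,y)=b(x)b(1-y)$, where $b\ge0$ is smooth and vanishes exactly on $(-\infty,\frac23]$. This cost satisfies A2. It is nonconvex, since it vanishes at $(1,\frac13)$ and $(\frac23,0)$ but not at their midpoint.

If $x_t$ is not in the half of $[0,1]$ containing $\theta_t$, moving it to $\frac12$ increases no cost. We may therefore confine each $x_t$ to that half. A switching cost can then be positive only on a move from the lower half to the upper half, and no two such moves are consecutive. The problem splits into pieces of at most two stages, so $W=2$ gives zero regret for every $\mu$.

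## 7 Conclusion

For switching costs satisfying A2 and A3, the exponential regret decay established in [1] survives the loss of convexity when $\mu>\mu^\star(g)$ and fails when $\mu<\mu^\star(g)$. Below the threshold, the exact order is $1/W$. The threshold vanishes only for jointly convex costs, so that hypothesis is the weakest one in this class that works for every $\mu$.

Three questions remain. We have not determined the minimax regret below the threshold when the path length is much smaller than $W$. At the threshold, we show that $W^{-2}$ occurs but do not determine the rate for each $g$. Finally, the constant in Theorem 1 comes from a continuity argument, and we do not know how it scales as $\mu$ approaches $\mu^\star$.

## Appendix A (Size of the threshold)

*Proof of Proposition 1.* The upper bound follows from
$$
B\ge-\kappa\sum_t\big(\|v_t\|^2+\|v_{t-1}\|^2\big)=-2\kappa\|\boldsymbol v\|^2 .
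$$

For the lower bound, suppose $\kappa>0$. At an interior point $z$, the pair $(z,z)$ minimizes $g$. A second-order expansion and A2 then give
$$
\nabla^2g(z,z)[a,b]\le\gamma\|a-b\|^2 .
$$
By continuity, this holds for all $z\in\mathcal X$.

Choose $x,y\in\mathcal X$ and a unit vector $(u,v)$ with $\nabla^2g(x,y)[u,v]=-\kappa$, and let $k=\lceil2\gamma/\kappa\rceil$. For $0\le j\le k$, set
$$
(z_j,v_j)=\Big(y,\frac jk\,v\Big),\qquad (z_{k+1+j},v_{k+1+j})=\Big(x,\Big(1-\frac jk\Big)u\Big).
$$
The jump from $y$ to $x$ contributes $-\kappa$ to $B$, and all other terms total at most $\gamma/k\le\kappa/2$. Since $\|\boldsymbol v\|^2\le k$, we get $\mu^\star\ge\kappa/(2k)\ge\kappa^2/(4\gamma+2\kappa)$.

For (2), write its right side as $4\kappa_h$. Then
$$
B\ge-\kappa_h\sum_t\|v_t-v_{t-1}\|^2\ge-4\kappa_h\|\boldsymbol v\|^2 .
$$
If $\kappa_h>0$, let $z_t$ alternate between two points whose difference attains the minimum in (2). Take $v_t=(-1)^tu$ for $1\le t\le n$, where $u$ is a corresponding unit eigenvector. Since $\nabla^2h$ is even, $B\le-4\kappa_h(n-1)$, while $\|\boldsymbol v\|^2=n$. Letting $n\to\infty$ proves (2). ∎

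## Appendix B (Periodic trajectory)

*Proof of Lemma 1.* Since $\mu'<\mu^\star$, some $n,\boldsymbol z,\boldsymbol v$ in (1) satisfy $B+\mu'\|\boldsymbol v\|^2<0$. Extend them with period $p=n+2$. The added term vanishes because $v_0=v_{n+1}=0$, so
$$
\sum_{t=1}^p(A_t-2c_t)<0 . \tag{7}
$$
This inequality survives small periodic perturbations.

By A3, the interior pairs at which $\nabla_{12}g\neq0$ form an open dense set. Perturb the $z_t$ so that all $p$ consecutive pairs lie in this set. Each $c_t$ is now a nonzero bilinear function of $(v_t,v_{t-1})$. A generic perturbation of the $v_t$ makes every $c_t$ nonzero, and hence every $v_t$ nonzero.

Next choose signs with $s_t=s_{t-1}\operatorname{sign}(c_t)$ and replace $v_t$ by $s_tv_t$. The result has period $2p$. This leaves $A_t$ unchanged and replaces $c_t$ by $|c_t|$. After doubling $p$, we therefore have (7) with all $c_t>0$.

Consider the symmetric $p\times p$ matrix with diagonal entries $A_t$ and entries $-c_t$ at positions $(t,t-1)$ and $(t-1,t)$, with indices modulo $p$. By (7), its smallest eigenvalue $-\eta$ is negative. The matrix is irreducible and has nonpositive off-diagonal entries. By the Perron–Frobenius theorem, $-\eta$ has a positive eigenvector $w$:
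$$
A_tw_t-c_tw_{t-1}-c_{t+1}w_{t+1}=-\eta w_t .
$$
Replace $v_t$ by $w_tv_t$. Then $A_t$ becomes $w_t^2A_t$ and $c_t$ becomes $w_tw_{t-1}c_t>0$. The new $m_t$ equals $\eta w_t^2>0$. ∎

## Appendix C (Realization by smooth, strongly convex stage costs)

*Proof of Lemma 2.* Put $y_t(\xi)=z_t+\delta\xi v_t$. For small $\delta$, this point lies in $\mathcal X$ for all $t$ and all $|\xi|\le1$.

**Costs along the segments.** Expand
$$
g(y_t(\xi),y_{t-1}(\xi'))=g(z_t,z_{t-1})+\delta(\alpha_t\xi+\beta_t\xi')+\delta^2\Big(\frac{a_t}2\xi^2+\frac{b_t}2\xi'^2-c_t\xi\xi'+R_t(\xi,\xi')\Big),
$$
where $\alpha_t,\beta_t,a_t,b_t$ are the Taylor coefficients. Note that $A_t=\mu'\|v_t\|^2+a_t+b_{t+1}$. Since $g$ is $C^2$, both $R_t$ and its gradient tend to zero uniformly on $[-1,1]^2$ as $\delta\to0$. Define
$$
\lambda_t=\frac{R_t(1,1)-R_t(-1,-1)}2,\qquad
r_t(\xi,\xi')=R_t(\xi,\xi')-\lambda_t\xi-\frac{R_t(1,1)+R_t(-1,-1)}2 .
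$$
The function $r_t$ vanishes at both wells, and its gradient tends uniformly to zero. By periodicity, we can fix $\delta$ so that $|r_t|\le\varepsilon\Delta$ for all $t$. Let
$$
\varphi_t(\xi)=\frac{\delta^2\mu'}2\|v_t\|^2\xi^2-\delta(\alpha_t+\beta_{t+1})\xi-\delta^2\lambda_t\xi .
$$
When $\xi_0=\xi_T=0$, the linear terms cancel on summation. Using $A_t=c_t+c_{t+1}-m_t$, we obtain
$$
\begin{aligned}
\mathcal E(\boldsymbol\xi)&:=\sum_{t=1}^T\varphi_t(\xi_t)+g\big(y_t(\xi_t),y_{t-1}(\xi_{t-1})\big)\\
&=C_T+\delta^2\sum_{t=1}^T(q_t+r_t)(\xi_t,\xi_{t-1}),
\end{aligned}\tag{8}
$$
with $C_T$ independent of $\boldsymbol\xi$.

**Extension to $\mathbb R^d$.** Let $\psi_t:\mathbb R\to\mathbb R^d$ be the affine map with
$$
\psi_t(s)=-\nabla_1g(y_t(s),y_{t-1}(s))-\nabla_2g(y_{t+1}(s),y_t(s))\qquad\text{for }s=\pm1 ,
$$
and let $\psi_t'$ be its slope. For $L>2l_g$, to be chosen below, define
$$
f_{t,I}(x)=\min_{\xi\in I}\Big\{\varphi_t(\xi)+\langle\psi_t(\xi),x-y_t(\xi)\rangle+\frac L2\|x-y_t(\xi)\|^2\Big\}.
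$$
Let $\xi_{t,I}(x)$ be the smallest minimizer.

Subtract $\frac\mu2\|x\|^2$ from the expression in braces. In the variables $\xi$ and $u=x-y_t(\xi)$, the result is a quadratic whose second-order part is
$$
\frac{\delta^2(\mu'-\mu)}2\|v_t\|^2\xi^2+\xi\langle\psi_t'-\mu\delta v_t,u\rangle+\frac{L-\mu}2\|u\|^2 .
$$
Since $\mu'>\mu$ and $v_t\ne0$, this is positive semidefinite for all $t$ once $L$ is large. Partial minimization preserves convexity, so $f_{t,I}$ is $\mu$-strongly convex.

In addition, $f_{t,I}-\frac L2\|\cdot\|^2$ is a minimum of affine functions and is therefore concave. Together with convexity, this shows that $f_{t,I}$ is $L$-smooth.

**Upper estimate.** For $\xi\in I$ we have $f_{t,I}(y_t(\xi))\le\varphi_t(\xi)$. Thus $J_T(\boldsymbol y)\le\mathcal E(\boldsymbol\xi)$. Now (5) follows from (8) and $|r_t|\le\varepsilon\Delta\le(\varepsilon/\nu)q_t$.

**Lower estimate.** Given $\boldsymbol x$, put $\xi_t=\xi_{t,I_t}(x_t)$, $y_t=y_t(\xi_t)$ and $u_t=x_t-y_t$, with $u_0=0$. Define
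$$
\zeta_t=\psi_t(\xi_t)+\nabla_1g(y_t,y_{t-1})+\nabla_2g(y_{t+1},y_t),
$$
omitting the last term when $t=T$. The $l_g$-smoothness of $g$ gives
$$
\begin{aligned}
J_T(\boldsymbol x)&\ge\mathcal E(\boldsymbol\xi)+\sum_t\Big(\langle\zeta_t,u_t\rangle+\big(\tfrac L2-l_g\big)\|u_t\|^2\Big)\\
&\ge\mathcal E(\boldsymbol\xi)-\frac{\sum_t\|\zeta_t\|^2}{2(L-2l_g)} .
\end{aligned}\tag{9}
$$

Write $\Delta_t=\Delta(\xi_t,\xi_{t-1})$. For $t<T$, the quantity $\|\zeta_t\|^2$ is a Lipschitz function of $(\xi_{t-1},\xi_t,\xi_{t+1})$ that vanishes at $\pm(1,1,1)$.

The $\ell_1$ distance to these two points is at most $\frac32(\Delta_t+\Delta_{t+1})$. This is immediate if the same sign attains both $\Delta_t$ and $\Delta_{t+1}$. Otherwise $\Delta_t+\Delta_{t+1}\ge|\xi_t-1|+|\xi_t+1|=2$, while the distance is at most $3$.

For $t=T$, the vector $\zeta_T$ is bounded and $\Delta_T\ge1$, because $\xi_T=0$. Hence $\sum_t\|\zeta_t\|^2\le C\sum_t\Delta_t$ for a constant $C$ independent of $T$, $L$ and the sets $I_t$.

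Increase $L$ until $C/(2(L-2l_g))\le\varepsilon\delta^2$. Then (8) and (9) give
$$
J_T(\boldsymbol x)\ge C_T+\delta^2\Big(U(\boldsymbol\xi)-2\varepsilon\sum_t\Delta_t\Big),
$$
and (4) follows from (3). ∎

## Appendix D (Localization of the offline optimum)

*Proof of Lemma 4.* Strong convexity gives $f_t(x_t^\star)-f_t(\theta_t)\ge\frac\mu2e_t$. Comparing $\boldsymbol x^\star$ with $(\theta_1,\dots,\theta_N)$ yields $\frac\mu2\sum_te_t\le\frac\gamma2\mathcal S_N$, which is the first claim.

For the second, replace $x_s^\star$ by $\theta_s$ only for $s\in[t-j,t+j]\cap[1,N]$. Optimality of $\boldsymbol x^\star$ and A2 give
$$
\frac\mu2\sum_{|s-t|\le j}e_s\le\gamma\Big(e_{t-j-1}+e_{t+j+1}+\sum_{s=t-j}^{t+j+1}\pi_s\Big).
$$
Multiply by $\varrho^j$ and sum over $j\ge0$. With $Z=\sum_s\varrho^{|s-t|}e_s$, this gives
$$
\frac{\mu Z}{2(1-\varrho)}\le\frac\gamma\varrho Z+\frac{\gamma E_t}{\varrho(1-\varrho)} .
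$$
Since $\gamma/\varrho=\mu/(4(1-\varrho))$, we conclude that $Z\le E_t/(1-\varrho)$. ∎

## Appendix E (Regret at and above the threshold)

*Proof of Theorem 3.* The case $N=1$ is trivial. Otherwise fix $x_N=x_N^\star$, and regard $J$ and $H=\sum_tg(x_t,x_{t-1})$ as functions on $\mathcal X^{N-1}$. The minimum of $J$ is unchanged. The Hessian form of $H$ is $B$, so
$$
-\mu^\star\mathbf I\preceq\nabla^2H\preceq2l_g\mathbf I .
$$

**Part (a).** The function $J$ is now $(\mu-\mu^\star)$-strongly convex. Write $\Gamma_k=J(\boldsymbol x^{(k)})-J(\boldsymbol x^\star)$ and $\boldsymbol d=\boldsymbol x^{(k)}-\boldsymbol x^{(k-1)}$, with $d_N=0$.

As a function of $x_t$ alone, $H$ is $2l_g$-smooth. The optimality condition of (6) and convexity of $f_t$ show that this update lowers $J$ by at least $(1/\tau-l_g)\|d_t\|^2$. Hence
$$
\Gamma_{k-1}-\Gamma_k\ge l_g\|\boldsymbol d\|^2 .
$$
The same optimality condition shows that the vector $\boldsymbol w$ with entries
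$$
w_t=-\frac{d_t}\tau+\nabla_{x_t}H(\boldsymbol x^{(k)})-\nabla_1g(x_t^{(k-1)},x_{t-1}^{(k)})-\nabla_2g(x_{t+1}^{(k-1)},x_t^{(k-1)})
$$
is a subgradient of $J+\mathbb 1_{\mathcal X^{N-1}}$ at $\boldsymbol x^{(k)}$. By A2, $\|w_t\|\le4l_g\|d_t\|+l_g\|d_{t+1}\|$, so $\|\boldsymbol w\|\le5l_g\|\boldsymbol d\|$. Strong convexity now gives
$$
\Gamma_k\le\frac{\|\boldsymbol w\|^2}{2(\mu-\mu^\star)}\le\frac{25\,l_g}{2(\mu-\mu^\star)}(\Gamma_{k-1}-\Gamma_k).
$$
Finally, Lemma 4 implies
$$
\Gamma_0\le\frac\gamma2\sum_{t<N}\pi_t+\gamma(\pi_N+e_N)\le\gamma\Big(1+\frac\gamma\mu\Big)\mathcal S_N .
$$
Iterating $W-1$ times proves (a).

**Part (b).** We use the following result of Tseng [9]. Let $\phi$ be convex and $L_0$-smooth on a closed convex set, and let $\Psi$ be a closed convex function whose domain is that set. Start from $\boldsymbol z^{(0)}=\boldsymbol x^{(0)}$ in the set, put $\eta_k=2/(k+2)$, and iterate
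$$
\begin{aligned}
\boldsymbol y^{(k)}&=(1-\eta_k)\boldsymbol x^{(k)}+\eta_k\boldsymbol z^{(k)},\\
\boldsymbol z^{(k+1)}&=\operatorname{prox}_{\Psi/(\eta_kL_0)}\big(\boldsymbol z^{(k)}-\nabla\phi(\boldsymbol y^{(k)})/(\eta_kL_0)\big),\\
\boldsymbol x^{(k+1)}&=(1-\eta_k)\boldsymbol x^{(k)}+\eta_k\boldsymbol z^{(k+1)} .
\end{aligned}
$$
All iterates remain in the set. For $k\ge1$, the optimality gap of $\phi+\Psi$ at $\boldsymbol x^{(k)}$ is at most $2L_0\|\boldsymbol x^{(0)}-\boldsymbol x^\star\|^2/(k+1)^2$.

Apply this result with
$$
\phi=H+\frac\mu2\|\cdot\|^2,\qquad \Psi=\sum_{t<N}\Big(f_t-\frac\mu2\|\cdot\|^2+\mathbb 1_{\mathcal X}\Big)(x_t),\qquad L_0=2l_g+\mu ,
$$
starting from $x_t^{(0)}=\theta_t$. The function $\phi$ is convex because $\mu\ge\mu^\star$.

The function $\Psi$ is separable, and $\nabla\phi$ couples only neighboring stages. Thus $x_t^{(k)}$ again depends only on $f_1,\dots,f_{t+k}$, and the learner can play $x_t^{(W-1)}$. Lemma 4 gives $\|\boldsymbol x^{(0)}-\boldsymbol x^\star\|^2\le(\gamma/\mu)\mathcal S_N$, which proves (b). ∎

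## Appendix F (Lower bound at the critical point)

Consider E4 with $\mu=4$. Let $z_t$ alternate between $\frac1{12}$ and $\frac{11}{12}$, and take $v_t=(-1)^t$, $\mu'=\mu$ and $\delta=\frac1{24}$. The function $h$ is exactly quadratic on all differences between points of consecutive segments. Hence $R_t=0$, $c_t=1$ and $m_t=0$. Identity (8) does not require $m_t>0$, and it becomes
$$
\mathcal E(\boldsymbol\xi)=C_T+\frac{\delta^2}2\sum_t(\xi_t-\xi_{t-1})^2 .
$$

Use the instance from the proof of Theorem 1, with $M=2W+1$ and, for $t\le T$, the $\mu$-strongly convex costs
$$
f_t(x)=\varphi_t\Big(\frac{x-z_t}{\delta v_t}\Big)+\Lambda\operatorname{dist}\big(x,y_t(I_t)\big).
$$
Choose $\Lambda$ larger than the Lipschitz constant of the first term on $\mathcal X$ plus $2\max\|\nabla g\|$. Projecting each action onto $y_t(I_t)$ then does not increase $J_T$, and on these sets $J_T=\mathcal E$.

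Within a block, the projected coordinate $\xi_W$ is independent of the sign $\sigma$ imposed at stage $2W$. By the Cauchy–Schwarz inequality, the first $2W$ stages have expected model cost at least
$$
\frac1{2W}\,\mathbb E\big[\xi_W^2+(\sigma-\xi_W)^2\big]\ge\frac1{2W}.
$$
The offline optimum pays $1/(4W)$ on these stages, and the last stage of the block costs the same for both.

When $4W\le P\le N$, there are $K\ge P/(4M)\ge P/(12W)$ blocks. Therefore
$$
\mathcal R_W(N,P)\ge\frac{\delta^2P}{48\,W^2}. \qquad ∎
$$
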